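# Exponential Stability Forces Collisions in Smooth, Memoryless and Anonymous Bearing-Only Formation Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Almost global stability theorems for bearing-only formation control usually assume that neighbors never collide. This paper shows that no choice of control law in a broad class removes this assumption. We consider single integrators under memoryless, continuously differentiable bearing feedback. A law is anonymous if all agents use the same rule and the rule ignores labels. Suppose that an anonymous law locally exponentially stabilizes every infinitesimally bearing rigid target, including those in which non-neighbors share a position. Then, in any dimension $d\ge2$, one explicit target with nine distinct points has an open set of initial configurations that collide in finite time. For chains of this target, the probability that a random start avoids collision is exponentially small in the number of agents. In the plane, open sets of collisions also occur for stabilizing laws that use labels and know the target within any fixed number of hops. We further determine the largest collision-free radius of a stabilizing anonymous law that is planar or frame-independent. Finally, for a family of planar targets, we construct feedback that is tailored to the whole target, exponentially stabilizing, and almost surely collision-free.

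## I. Introduction

In bearing-only formation control, each agent measures the directions $g_{ij}$ to its neighbors and must steer them to prescribed values $g_{ij}^*$. Zhao and Zelazo [1] proved that the *projection law*

$$\dot p_i=-\sum_{j\in\mathcal N_i}(I_d-g_{ij}g_{ij}^{\mathrm T})\,g_{ij}^* \tag{1}$$

stabilizes every infinitesimally bearing rigid target, exponentially and almost globally, in every dimension. They point out that the analysis holds only until two neighbors meet, and they show one simulated collision. They also exclude collisions when the initial error is less than $1/\sqrt n$ times the smallest distance in the target.

Later work treats collisions in several ways. One can restrict the initial error [2], [3], add distance measurements and avoidance terms [4], or continue solutions through collisions in the sense of Filippov [5]. One can also assume that collisions do not occur, which the recent paper [6, Remark 1] describes as the standard meaning of almost global stability in this area. This raises the question of whether another law of the same kind as (1) is almost globally stabilizing without that assumption.

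The obstructions known to us do not answer this question. Topological arguments prevent collision-free stabilization from *every* initial configuration [7], [8], but they allow the exceptional set to have measure zero. The obstruction in [9] concerns a directed, distance-constrained formation. A dimension count even suggests a positive answer, because two agents coincide on a set of codimension $d\ge2$.

We show that the answer is negative for memoryless $C^1$ laws under the following hypotheses.

1. In every dimension, an anonymous law that exponentially stabilizes all rigid targets has an open set of colliding initial configurations for one nine-agent target, which does not depend on the law (Theorem 2). For chains of this target with $n$ agents, a random start avoids collision with probability at most $e^{-cn}$ (Theorem 3). Stability is used only at one six-agent target, whose non-neighbors share positions.

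2. For law (1), the constant $1/\sqrt n$ in [1] is easily improved to $1/\sqrt2$. We show that no anonymous law does better, if it exponentially stabilizes all rigid targets with distinct points and is either planar or frame-independent. No law covered by Theorem 2 exceeds $\sqrt{3/2}$ (Theorem 4).

3. In the plane, open sets of collisions do not require anonymity. They occur for every exponentially stabilizing, scale-preserving feedback on a triangle-free target with $n\ge4$ distinct points. They also occur, at some target, for every exponentially stabilizing law designed from information within a bounded number of hops (Theorems 5 and 6). Some restriction of this kind is necessary (Theorem 7).

The proofs find a subformation that holds its shape while the other agents shrink it to a point. Constant measurement mismatches are known to produce drift in rigid formations [10]. In particular, [11] shows that they can shrink a bearing formation to a point in finite time. Our collapse estimate uses the same mechanism with exact measurements, since the agents outside the subformation supply the forcing. The main new step is to show that exponential stability itself guarantees a subformation that is sensitive to this forcing. We then transfer this subformation to another target by an indistinguishability argument, in the tradition of Angluin [12].

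Section II develops the collapse criterion. Section III applies it to anonymous laws, and Section IV to non-anonymous planar laws. Section V concludes.

*Notations.* Graphs $\mathcal G=(\mathcal V,\mathcal E)$ are undirected, $n=|\mathcal V|$, and $\mathcal N_i$ is the neighbor set of $i$. The unit sphere of $\mathbb R^d$ is $\mathbb S$, and $P_u=I_d-uu^{\mathrm T}$ for $u\in\mathbb S$. The restriction of $p\in(\mathbb R^d)^{\mathcal V}$ to $S\subseteq\mathcal V$ is $p_S$. The norm $\|\cdot\|$ is Euclidean. The centroid of $p$ is $\bar p=\frac1n\sum_i p_i$, and its scale is $\|p-\mathbf 1\otimes\bar p\|/\sqrt n$. A linear map is Hurwitz if all its eigenvalues have negative real parts.

## II. Stable Subformations and Their Collapse

### A. Problem Setting

A formation $\mathcal G(p)$ has $p_i\ne p_j$ on every edge, and bearings $g_{ij}=(p_j-p_i)/\|p_j-p_i\|$. Let $R(p)$ be the Jacobian of the stacked bearings $g$. As in [1], the formation is *infinitesimally bearing rigid*, or simply *rigid*, if $\mathrm{Null}(R(p))$ is spanned by $p$ and the translations. A *target* is a rigid formation $\mathcal G(p^*)$. It has *distinct points* if non-neighbors also occupy different positions. We write $r_{ij}=\|p_j^*-p_i^*\|$.

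We use the following standard constructions. A *Laman graph* has $2n-3$ edges, and any $k\ge2$ of its vertices span at most $2k-3$ edges.

**Lemma 1.**

(a) A single edge is rigid. Rigidity is preserved by adding an edge, or by adding a vertex with two nonparallel edges. In particular, a complete graph on distinct, noncollinear points is rigid.

(b) Invertible linear maps preserve rigidity.

(c) A Laman graph at a generic planar configuration is rigid in $\mathbb R^d$ for every $d\ge2$.

*Proof.* The equation $R(p)x=0$ says that $x_j-x_i$ is a multiple of $p_j-p_i$ on each edge. This gives (b) and the claims about edges. When a vertex is added, subtract a translation and a scaling so that $x$ vanishes at the old vertices. Its value at the new vertex lies on two different lines through the origin, and is therefore zero.

For (c), the configuration is infinitesimally distance rigid by Laman's theorem [13]. In the plane this is equivalent to rigidity [1, Theorem 8], and rigidity persists in higher dimensions [1, Theorem 7]. ∎

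**Definition 1 (Feedback).** A *feedback* for a target is a family of $C^1$ maps $F_i:\mathbb S^{\mathcal N_i}\to\mathbb R^d$ that vanish at the desired bearings. The closed loop is

$$\dot p_i=F_i\big((g_{ij})_{j\in\mathcal N_i}\big). \tag{2}$$

The feedback *exponentially stabilizes* the target if there are $C,\kappa>0$ such that every solution starting sufficiently close to $p^*$ exists for all $t\ge0$ and satisfies

$$\|g(t)-g^*\|\le Ce^{-\kappa t}\|p(0)-p^*\|. \tag{3}$$

A *law* assigns a feedback to each target.

The velocities in (2) are bounded. Hence a maximal solution either exists forever or reaches, in finite time, a configuration in which two neighbors coincide. In the second case the initial configuration *collides*. The set of colliding initial configurations is denoted by $\mathcal C$. Almost global stabilization without a collision assumption requires $\mathcal C$ to have measure zero.

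### B. Stable and Compressible Sets

Let the *gain* $K_{ij}$ be the derivative of $F_i$ with respect to $g_{ij}$ at the desired bearings. Extend it to a $d\times d$ matrix by setting $K_{ij}g_{ij}^*=0$. For $S\subseteq\mathcal V$, define a linear map on $(\mathbb R^d)^S$ by

$$(A_Sx)_i=\sum_{j\in\mathcal N_i\cap S}\frac{K_{ij}(x_j-x_i)}{r_{ij}}. \tag{4}$$

Thus $A_{\mathcal V}$ is the Jacobian of (2) at $p^*$, and $A_S$ describes $S$ when its bearings to the other agents are held at their desired values. The map $A_S$ vanishes on the space $T_S$ spanned by $p_S^*$ and the translations.

**Definition 2 (Stable Set).** A set $S$ containing an edge is *stable* if the map induced by $A_S$ on $(\mathbb R^d)^S/T_S$ is Hurwitz.

For an edge $S=\{i,j\}$, the map $x\mapsto P_{g_{ij}^*}(x_j-x_i)$ identifies the quotient with $(g_{ij}^*)^\perp$. The induced map is then

$$-P_{g_{ij}^*}(K_{ij}+K_{ji})/r_{ij}. \tag{5}$$

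Let $S$ be stable, and put $W_S=\mathrm{Range}(A_S)$. Since the induced map is invertible, $\mathrm{Null}(A_S)=T_S$ and $W_S\cap T_S=\{0\}$. Hence $(\mathbb R^d)^S=T_S\oplus W_S$, and $A_S$ is Hurwitz on $W_S$. There is a unique linear functional

$$\ell_S(x)=\sum_{i\in S}\ell_i^{\mathrm T}x_i$$

that vanishes on $W_S$ and on translations and satisfies $\ell_S(p_S^*)=1$. It is the measure of size that the linearized subformation conserves.

A *boundary edge* is an edge $(i,k)$ with $i\in S$ and $k\notin S$.

**Definition 3 (Compressible and Free Sets).** A stable set $S$ is *compressible* if $\ell_i^{\mathrm T}K_{ik}\ne0$ for some boundary edge $(i,k)$. A set $S$ is *free* if no outside vertex has two neighbors in $S$.

We next separate the size of a stable set from its shape. On the half-space $\ell_S(p_S)>0$, use the coordinates

$$p_S=\mathbf 1\otimes y+\sigma(p_S^*+x),\qquad y\in\mathbb R^d,\quad \sigma=\ell_S(p_S),\quad x\in W_S.$$

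The bearings inside $S$ are those of $p_S^*+x$. Let $w$ collect the errors $w_{ik}=g_{ik}-g_{ik}^*$ on the boundary edges, and put $(Bw)_i=\sum_{k\in\mathcal N_i\setminus S}K_{ik}w_{ik}$. Then

$$\dot p_S=A_Sx+Bw+o(\|x\|+\|w\|).$$

Apply $\ell_S$, and also the projection $\Pi$ onto $W_S$ along $T_S$. The term $\dot\sigma x$ is of second order, so

$$\begin{aligned}
\dot\sigma&=\ell_S(Bw)+o(\|x\|+\|w\|),\\
\sigma\dot x&=A_Sx+\Pi Bw+o(\|x\|+\|w\|).
\end{aligned} \tag{6}$$

The remainders do not depend on $\sigma$ or $y$, because the agents measure only bearings. By the Lyapunov equation, $W_S$ has an inner product such that

$$\langle x,A_Sx\rangle_*\le-\mu\|x\|_*^2\quad\text{for some }\mu>0. \tag{7}$$

**Lemma 2.** A feedback exponentially stabilizes its target if and only if $\mathcal V$ is stable. Under (3), the eigenvalues of the induced map have real parts at most $-\kappa$.

*Proof.* Take $p(0)=p^*+\tau x$ in (3), divide by $\tau$, and let $\tau\downarrow0$. This gives $\|R(p^*)e^{A_{\mathcal V}t}x\|\le Ce^{-\kappa t}\|x\|$. By rigidity, $\|R(p^*)x\|$ is a norm on the quotient, so the eigenvalue bound follows.

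Conversely, use (6) with $S=\mathcal V$, where $w$ is absent. While $1/2\le\sigma\le2$ and $x$ is small, $\|x\|_*$ decays at rate at least $\mu/4$, and $|\dot\sigma|\le\|x\|_*$. If $p(0)$ is close enough to $p^*$, then $\sigma$ never leaves this interval. The bearings are smooth functions of $x$, which gives (3). ∎

**Lemma 3.** Suppose that $\mathcal V$ is stable. If $S$ is stable and not compressible, then $\ell_{\mathcal V}(x)=\ell_S(x_S)$ for all $x$. Consequently, of two stable sets with at most one common vertex, at least one is compressible.

*Proof.* If $S$ is not compressible, then

$$\ell_S\big((A_{\mathcal V}x)_S\big)=\ell_S(A_Sx_S)+\sum_{\text{boundary }(i,k)}\frac{\ell_i^{\mathrm T}K_{ik}(x_k-x_i)}{r_{ik}}=0.$$

Thus $x\mapsto\ell_S(x_S)$ has all the properties that define $\ell_{\mathcal V}$. If this held for both sets, $\ell_{\mathcal V}$ would involve at most one agent. Since it vanishes on translations, it would be zero, contradicting $\ell_{\mathcal V}(p^*)=1$. ∎

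### C. The Collapse Criterion

Let $\bar S$ consist of $S$ and its neighbors. A configuration $z\in(\mathbb R^d)^{\bar S}$ is *collapsed* if all agents of $S$ are at one point $z_0$ and

$$z_k=z_0+\rho_kg_{ik}^*,\qquad \rho_k>0,$$

for each boundary edge $(i,k)$. When $S$ is free, $z_0$ and the $\rho_k$ can be chosen arbitrarily.

**Theorem 1 (Collapse).** Let $S$ be stable, compressible and free. Let $z$ be collapsed, and let $\varepsilon>0$. There is a nonempty open set $U\subset(\mathbb R^d)^{\bar S}$, within distance $\varepsilon$ of $z$, such that every initial formation with $p_{\bar S}(0)\in U$ collides before time $\varepsilon$. Until the collision, every bearing error measured by an agent of $S$ is less than $\varepsilon$.

The set $U$ depends on the feedback of the agents outside $S$ only through an upper bound $M$ on the speeds in $\bar S$.

*Proof.* By compressibility, there is $\bar w$ with $\bar w_{ik}\perp g_{ik}^*$ and $\ell_S(B\bar w)=-2$. Put $b=(\|\Pi B\bar w\|_*+2)/\mu$. For small $\eta>0$, consider the region

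$$\|x\|_*\le b\eta,\qquad \|w-\eta\bar w\|\le\eta^{3/2}. \tag{8}$$

In this region the bearing errors of $S$ are $O(\eta)$, and (6) gives

$$\dot\sigma=-2\eta+o(\eta)\le-\eta. \tag{9}$$

Where $\|x\|_*=b\eta$, relations (6) and (7) also give

$$\sigma\langle x,\dot x\rangle_*\le b\eta\big(-\mu b\eta+\eta\|\Pi B\bar w\|_*+o(\eta)\big)\le-b\eta^2<0. \tag{10}$$

Obtain $z^\eta$ from $z$ by moving each outside neighbor $k$ to $z_0+\rho_k(g_{ik}^*+\eta\bar w_{ik})$. This is well defined because $S$ is free. At $z^\eta$ we have $w=\eta\bar w+O(\eta^2)$. For a fixed small $\eta$, there is therefore $a>0$ such that the second inequality in (8) holds whenever each agent of $\bar S$ is within $2a$ of its position in $z^\eta$.

Let $U$ be the set on which each agent of $\bar S$ is at distance less than $a$ from its position in $z^\eta$, and

$$\|x\|_*<b\eta,\qquad 0<\sigma<\eta a/M.$$

This set is open. It is nonempty, as seen by taking $y=z_0$, $x=0$, and $\sigma$ small.

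Suppose that a solution starting in $U$ exists on $[0,a/M]$. By the speed bound, the second inequality in (8) holds throughout. By (10), the first holds as long as $\sigma>0$. Hence (9) forces $\sigma$ to zero before time $a/M$, while $x$ stays bounded. All agents of $S$ then coincide. This is a contradiction, because $S$ contains an edge.

The bounds involving $\varepsilon$ follow by choosing first $\eta$, and then $a$, small enough. ∎

**Remark 1.** The proof uses only the speed bound and the feedback of $S$ near its desired bearings. A bounded avoidance maneuver that is triggered by a fixed threshold on an agent's bearing errors therefore does not prevent these collisions.

## III. Anonymous Control Laws in Arbitrary Dimensions

**Definition 4 (Anonymous Law).** A law is *anonymous* if

$$F_i=\Phi_{|\mathcal N_i|}\big((g_{ij},g_{ij}^*)_{j\in\mathcal N_i}\big),$$

where each $\Phi_k:(\mathbb S\times\mathbb S)^k\to\mathbb R^d$ is invariant under permutations of its $k$ pairs. An anonymous law is *frame-independent* if each $\Phi_k$ is jointly $C^1$ and

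$$\Phi_k\big((Qg_j,Qg_j^*)_j\big)=Q\,\Phi_k\big((g_j,g_j^*)_j\big)\quad\text{for all }Q\in O(d).$$

An anonymous law need not be a sum over neighbors, be a gradient, or preserve the centroid or the scale. It need not even be continuous in the desired bearings.

Law (1) and the gradient law $\dot p_i=\sum_j(g_{ij}-g_{ij}^*)$ of [4], [5] are anonymous and frame-independent. Both have $K_{ij}=P_{g_{ij}^*}$. Their Jacobian is thus symmetric and negative semidefinite with null space $T_{\mathcal V}$, so both exponentially stabilize every target.

### A. A Nine-Agent Counterexample

Let $q_1,q_2,q_3\in\mathbb R^d$ form an equilateral triangle with unit sides, centered at the origin. Put $u_{ij}=q_j-q_i$. We use two formations.

The *doubled triangle* $\mathcal D$ has agents $i$ and $i'$ at $q_i$, for $i=1,2,3$. All pairs are adjacent except the three pairs $\{i,i'\}$. It is rigid by Lemma 1(a).

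For an integer $\Lambda\ge2$, the *extended triangle* $\mathcal X_\Lambda$ consists of:

- three mutually adjacent inner agents $1,2,3$, at $q_1,q_2,q_3$;
- for each ordered pair $i\ne j$, an outer agent at $q_i+\Lambda u_{ij}$, whose only inner neighbor is $i$;
- all edges between the six outer agents.

These are nine distinct points of a unit triangular lattice. The outer points are not collinear, and each inner agent is attached to them by two nonparallel edges. Hence $\mathcal X_\Lambda$ is rigid.

**Theorem 2 (Unavoidable Collisions).** Let $d\ge2$. If an anonymous law exponentially stabilizes $\mathcal D$, then the inner triangle of every $\mathcal X_\Lambda$ is stable, compressible and free. In particular, $\mathcal C$ has nonempty interior for the target $\mathcal X_2$.

*Proof.* Let $\{i,j,k\}=\{1,2,3\}$. Agents $i$ and $i'$ of $\mathcal D$, and agent $i$ of $\mathcal X_\Lambda$, all have the desired bearings

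$$u_{ij},\ u_{ij},\ u_{ik},\ u_{ik}.$$

They therefore use the same feedback. By permutation invariance, the two neighbors with desired bearing $u_{ij}$ have the same gain, which we call $K_{ij}$.

It follows that $S=\{1,2,3\}$ and $S'=\{1',2',3'\}$ in $\mathcal D$, and the inner triangle of $\mathcal X_\Lambda$, have the same map (4) and the same boundary gains. If one of these three sets is stable or compressible, so are the others.

In $\mathcal D$, give $i$ and $i'$ the same displacement $x_i$. Then

$$A_{\mathcal V}(x,x)=(2A_Sx,\,2A_Sx),$$

and $(x,x)\in T_{\mathcal V}$ if and only if $x\in T_S$. The map induced by $2A_S$ is thus the restriction of the map induced by $A_{\mathcal V}$ to an invariant subspace. The latter is Hurwitz by Lemma 2, so all three sets are stable.

Since $S$ and $S'$ are disjoint, one of them is compressible by Lemma 3. Hence all three sets are compressible. The inner triangle of $\mathcal X_\Lambda$ is free by construction, and Theorem 1 applies. ∎

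**Remark 2.** The target $\mathcal D$ is covered by the stability theorem of [1], although its non-neighbors share positions. If $\Phi_4$ is jointly $C^1$, it suffices to stabilize, with a common exponent $\kappa$, a sequence of targets on the same graph that have distinct points and tend to $\mathcal D$. Indeed, their Jacobians have $5d-1$ eigenvalues with real parts at most $-\kappa$. The limiting Jacobian has the same property, and Lemma 2 applies.

**Remark 3.** If $\Phi_4$ is jointly $C^1$, stability and compressibility of the inner triangle are open conditions on the target. The conclusion then holds for all targets near $\mathcal X_2$, including those in general position.

### B. Probability of Collision

**Theorem 3 (Exponentially Small Success Probability).** For each $d\ge2$ and each $n=9m$, there is a target with $n$ distinct points and maximum degree at most $18$ that has the following property. Let an anonymous law exponentially stabilize $\mathcal D$. Draw the initial positions independently from a fixed density that is positive on some ball. Then

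$$\Pr\big(p(0)\notin\mathcal C\big)\le e^{-cn},$$

where $c>0$ depends only on the law and the density.

*Proof.* Take $m$ copies of $\mathcal X_2$, translated by $v,2v,\dots,mv$, where $v$ is a fixed vector longer than the diameter of $\mathcal X_2$. Join every outer agent of each copy to every outer agent of the next. The result is rigid by Lemma 1(a), and its degrees are at most $1+5+6+6=18$.

Only finitely many lists of desired bearings occur as $m$ varies. Hence there is a speed bound $M$ independent of $m$. The inner agents have the same feedback as in $\mathcal X_2$, so each inner triangle is stable, compressible and free.

Choose a collapsed configuration inside the ball. Theorem 1 gives one open set $U\subset(\mathbb R^d)^9$ that works for every copy and has probability $\pi_0>0$. The $m$ events that a copy starts in $U$ are independent, and each implies a collision. The probability of no collision is therefore at most $(1-\pi_0)^m\le e^{-\pi_0n/9}$. ∎

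The set $\mathcal C$ is invariant under translations and positive scalings. Taking a standard Gaussian density, we obtain the same bound for the uniform measure on the sphere of configurations with a given centroid and scale. This sphere is the state space used in [1].

### C. The Collision-Free Radius

For a target with distinct points, let $\Delta(p^*)=\min_{i\ne j}\|p_i^*-p_j^*\|$. Given $p$, let $\hat p$ be the translated and positively scaled copy of $p^*$ that has the centroid and scale of $p$. Define

$$\mathrm{err}(p)=\|p-\hat p\|/\Delta(\hat p).$$

Theorem 12 of [1] excludes collisions under law (1) when $\mathrm{err}(p(0))<1/\sqrt n$.

**Definition 5 (Collision-Free Radius).** The radius $\varrho$ of a law is the supremum of all $c\ge0$ such that $\mathcal C\cap\{\mathrm{err}<c\}$ has measure zero for every target with distinct points.

**Theorem 4 (Optimal Radius).** Let $d\ge2$.

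(a) Law (1) has $\varrho=1/\sqrt2$.

(b) Every anonymous law that exponentially stabilizes $\mathcal D$ has $\varrho\le\sqrt{3/2}$.

(c) Let an anonymous law exponentially stabilize every target with distinct points. If $d=2$, or if the law is frame-independent, then $\varrho\le1/\sqrt2$. Six-agent targets suffice for this bound.

*Proof.* We first account for the normalization by $\hat p$. Let $\tilde p$ and $\tilde p^*$ be $p$ and $p^*$ with their centroids subtracted, and let $\vartheta$ be the angle between them. If $\|p-p^*\|\le a<\|\tilde p^*\|$, then $\vartheta<\pi/2$ and $\sin\vartheta\le a/\|\tilde p^*\|$. Since $2\sin(\vartheta/2)\le\tan\vartheta$,

$$\mathrm{err}(p)=\frac{2\|\tilde p^*\|\sin(\vartheta/2)}{\Delta(p^*)}\le\frac{a}{\Delta(p^*)}\left(1-\frac{a^2}{\|\tilde p^*\|^2}\right)^{-1/2}. \tag{11}$$

(a) Under (1), $\hat p$ is constant and $\|p(t)-\hat p\|$ is nonincreasing while the solution exists [1, Theorem 9 and the proof of Theorem 11]. Any stacked vector $\delta$ satisfies $\|\delta_i-\delta_j\|\le\sqrt2\|\delta\|$. Therefore

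$$\|p_i(t)-p_j(t)\|\ge\Delta(\hat p)-\sqrt2\,\|p(0)-\hat p\|.$$

This gives $\varrho\ge1/\sqrt2$. The reverse inequality follows from (c).

(b) For $\{i,j,k\}=\{1,2,3\}$, the outer points of $\mathcal X_\Lambda$ satisfy

$$q_i+\Lambda u_{ij}=-q_k/2+(\Lambda-1/2)u_{ij}.$$

Move the inner agents to the origin and each outer agent to $(\Lambda-1/2)u_{ij}$. This is a collapsed configuration $z$ with

$$\|z-p^*\|^2=3\cdot\tfrac13+6\cdot\tfrac1{12}=\tfrac32.$$

By Theorems 1 and 2, $\mathcal C$ contains open sets arbitrarily close to $z$. Here $\Delta(p^*)=1$, and $\|\tilde p^*\|\to\infty$ as $\Lambda\to\infty$. The claim follows from (11).

(c) We construct a stable, compressible and free edge. Fix a plane $H$ through the origin and an angle $0<\theta<\pi/2$.

*Step 1: Six-agent targets.* Let $(u,a_1,a_2)$ and $(-u,b_1,b_2)$ be triples of unit vectors in $H$, each pairwise nonparallel. Choose distinct positive $\rho_1,\dots,\rho_4$ such that $\rho_1a_1,\rho_2a_2,\rho_3b_1,\rho_4b_2$ are not collinear. This is possible because the line through the first two points misses the origin.

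Define $\mathcal Y_\tau$ by placing adjacent agents at $p_1^*=-\tau u/2$ and $p_2^*=\tau u/2$. Give agent 1 two outer neighbors at $p_1^*+\rho_1a_1$ and $p_1^*+\rho_2a_2$. Give agent 2 two outer neighbors at $p_2^*+\rho_3b_1$ and $p_2^*+\rho_4b_2$. Join the four outer agents to each other.

For small $\tau>0$, this is a target with distinct points and $\Delta(p^*)=\tau$. The edge $\{1,2\}$ is free, and the gains of agents 1 and 2 do not depend on $\tau$.

*Step 2: A stable edge.* The graph $K_{3,3}$ is a Laman graph. Place it generically in $H$, and then compress one coordinate until the lines of any two edges make an angle of at most $\theta$. By Lemma 1, this is a target with distinct points. No three of its points are collinear.

Suppose first that $d=2$. Then (5) is the scalar $-\mathrm{tr}(K_{ij}+K_{ji})/r_{ij}$. By Lemma 2,

$$\mathrm{tr}A_{\mathcal V}=-\sum_{\{i,j\}\in\mathcal E}\frac{\mathrm{tr}(K_{ij}+K_{ji})}{r_{ij}}<0. \tag{12}$$

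Hence some edge of $K_{3,3}$ is stable. Use the desired bearings at its two ends as the triples in Step 1.

Now let $d\ge3$, so that the law is frame-independent. Consider an agent with pairwise nonparallel desired bearings $(u,a_1,a_2)$ in $H$, and let $K$ be its gain for $u$. The matrix $K$ commutes with every orthogonal map that fixes $H$ pointwise. It therefore preserves $H$ and acts on $H^\perp$ as a scalar $\beta$. Put $\alpha=\mathrm{tr}(K|_H)$. On $u^\perp$, the map $P_uK$ acts as $\alpha$ on $u^\perp\cap H$ and as $\beta$ on $H^\perp$. Both numbers are unchanged when the triple is rotated within $H$.

We claim that $\alpha,\beta\ge0$. Take $b_1=-a_1$ and $b_2=-a_2$ in Step 1. Equivariance under $-I_d$ gives $K_{21}=K_{12}=K$. As $\tau\to0$, all gains stay bounded, and all lengths other than $r_{12}$ stay bounded away from zero. Hence $\tau A_{\mathcal V}$ tends to the constant map $\tau A_{\{1,2\}}$, extended by zero. By Lemma 2, this limit has no eigenvalue with positive real part. By (5), its eigenvalues include $-2\alpha$ and $-2\beta$, which proves the claim.

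For the $K_{3,3}$ target, both $A_{\mathcal V}$ and $T_{\mathcal V}$ split along $H^{\mathcal V}\oplus(H^\perp)^{\mathcal V}$. Each summand has a nonzero quotient, so each block has negative trace. The two traces are

$$-\sum_i\sum_{j\in\mathcal N_i}\frac{\alpha_{ij}}{r_{ij}}\qquad\text{and}\qquad-(d-2)\sum_i\sum_{j\in\mathcal N_i}\frac{\beta_{ij}}{r_{ij}}.$$

Thus some $\alpha_{ij}>0$ and some $\beta_{kl}>0$. Rotate the triple of agent $i$ so that $g_{ij}^*$ becomes $u$, and the triple of agent $k$ so that $g_{kl}^*$ becomes $-u$. Use these triples in Step 1. The eigenvalues of (5) are then $-(\alpha_{ij}+\alpha_{kl})/\tau$ and $-(\beta_{ij}+\beta_{kl})/\tau$. Both are negative, so $\{1,2\}$ is stable.

*Step 3: Compressibility.* Take two distant translates of this $\mathcal Y_\tau$, and join all outer agents of one to all outer agents of the other. This is a target with distinct points, so the law exponentially stabilizes it. The two copies of $\{1,2\}$ are disjoint and stable, so one is compressible by Lemma 3. Both have the same length and gains as in $\mathcal Y_\tau$. Hence $\{1,2\}$ is compressible in $\mathcal Y_\tau$.

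*Step 4: Distance to collapse.* Move agents 1 and 2 to the origin. Project the four outer agents orthogonally onto the rays through $a_1,a_2,b_1,b_2$, respectively. Each outer agent moves by at most $(\tau/2)\sin\theta$. For small $\tau$, this gives a collapsed configuration $z$ with

$$\|z-p^*\|^2\le\tau^2\big(\tfrac12+\sin^2\theta\big).$$

The norm $\|\tilde p^*\|$ stays bounded away from zero as $\tau\to0$. Theorem 1 and (11) give $\varrho\le(1/2+\sin^2\theta)^{1/2}$. Letting $\theta\to0$ completes the proof. ∎

## IV. Non-Anonymous Control Laws in the Plane

In this section $d=2$, and different agents may use different rules. The first result allows the feedback to be designed with full knowledge of the target.

**Theorem 5 (Triangle-Free Formations).** Let a feedback exponentially stabilize a planar target with $n\ge4$ distinct points and a triangle-free graph.

(a) Either $\mathcal C$ has nonempty interior, or exactly one edge is stable and $\ell_{\mathcal V}$ involves only its two endpoints.

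(b) If the closed loop preserves the scale near $p^*$, then $\mathcal C$ has nonempty interior.

*Proof.* (a) Inequality (12) holds for any exponentially stabilizing planar feedback, so some edge is stable. Every edge of a triangle-free graph is free. If $\mathcal C$ has empty interior, Theorem 1 shows that no stable edge is compressible. Lemma 3 then gives both the uniqueness of the stable edge and the claim about $\ell_{\mathcal V}$.

(b) Scale preservation means that $\tilde p^{\mathrm T}\dot p=0$. Differentiating this identity at $p^*$ gives $(\tilde p^*)^{\mathrm T}A_{\mathcal V}=0$. Hence

$$\ell_{\mathcal V}(x)=(\tilde p^*)^{\mathrm T}x/\|\tilde p^*\|^2.$$

At most one target point is at the centroid, so this functional involves at least three agents. This excludes the second alternative in (a). ∎

To avoid an open set of collisions, a design must therefore single out exactly one edge of the formation. Local information is not enough for this. Call a law *$h$-local* if $F_i$ is determined by $i$, the labeled subgraph induced by the vertices within $h$ hops of $i$, and the target positions of those vertices.

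**Theorem 6 (Local Laws).** Let $h\ge1$. If an $h$-local planar law exponentially stabilizes every triangle-free target with distinct points, then $\mathcal C$ has nonempty interior for one such target.

*Proof.* Start with $K_{3,3}$, and regard two vertices on the same side as the first layer. Repeatedly add a layer of two vertices, each adjacent to both vertices of the preceding layer. This produces arbitrarily large bipartite Laman graphs of maximum degree at most five. Choose one so large that, for every edge, at least three vertices are more than $h$ hops from both endpoints.

Place two copies, with disjoint labels, at a jointly generic configuration. Considered as a separate target, each copy has a stable edge by (12). In each copy, choose three vertices more than $h$ hops from that edge. Join the two triples by a matching.

The resulting graph is triangle-free and has $2n-3$ edges. A set with $a\ge2$ vertices in one copy and $b\ge2$ in the other spans at most $(2a-3)+(2b-3)+3=2(a+b)-3$ edges. If $a=1$ or $b=1$, it spans at most one matching edge, and the same upper bound holds. Thus the graph is a Laman graph, and the formation is a target.

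The $h$-hop neighborhoods of the endpoints of the two stable edges are unchanged. Both edges are therefore still stable, and Theorem 5(a) applies. ∎

The exceptional alternative in Theorem 5(a) does occur.

**Theorem 7 (A Collision-Free Feedback).** Consider a planar target with distinct points and an edge $\{1,2\}$. Suppose that every other agent is adjacent to 1 or 2 and lies off the line through $p_1^*$ and $p_2^*$. Then there is a smooth feedback that exponentially stabilizes the target and for which $\mathcal C$ has measure zero.

*Proof.* See the Appendix. ∎

Theorem 7 applies to a generic $K_{3,3}$. Hence scale preservation cannot be dropped from Theorem 5(b). The feedback constructed is only locally stabilizing, because it conserves one coordinate of $p_2-p_1$.

## V. Conclusions and Future Works

The stabilization theorem of [1] combines a smooth, memoryless and anonymous law with exponential convergence to every rigid target. We showed that these properties force an open set of collisions, and that collision-free starts can be exponentially rare. The collision assumption in that theorem is thus necessary for every law with these properties. Among the planar or frame-independent ones, the projection law has the largest possible collision-free radius.

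Our results do not cover laws with memory, time dependence or exchanged measurements. They also do not cover laws that are nondifferentiable at the desired bearings or that converge more slowly than exponentially. Two questions remain within the present model. The first is whether Theorem 6 holds for $d\ge3$. The second is whether a feedback with exactly one stable edge can make a triangle-free planar target with $n\ge4$ almost globally attractive.

## Appendix

### Proof of Theorem 7

Choose coordinates and a unit of length so that $p_2^*-p_1^*=\mathbf e_1$, where $\mathbf e_1,\mathbf e_2$ is the standard basis. Let $J$ be the rotation by $\pi/2$. Give each edge a symmetric weight $\omega_{ij}>0$, except that $\omega_{12}=0$. Put

$$f_i=\sum_{j\in\mathcal N_i}\omega_{ij}(g_{ij}-g_{ij}^*),\qquad \phi=\mathbf e_2^{\mathrm T}g_{12}=-\mathbf e_2^{\mathrm T}g_{21}.$$

For parameters $\tau>0$ and $\gamma_3,\dots,\gamma_n>0$, define

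$$\begin{aligned}
F_1&=\tau^{-1}\phi\,\mathbf e_1-\tau(\mathbf e_1^{\mathrm T}f_1)\,\mathbf e_2,\\
F_2&=\tau^{-1}\phi\,\mathbf e_1+\big(\tau\,\mathbf e_1^{\mathrm T}f_2-\phi\big)\mathbf e_2,\\
F_k&=(\gamma_kJ-\tau I_2)f_k,\qquad k\ge3.
\end{aligned}$$

This is a smooth feedback, and it conserves $\chi=\mathbf e_1^{\mathrm T}(p_2-p_1)$.

*Step 1: Collisions have measure zero.* We use the volume argument for the avoidance of sets of codimension two, as in [14]. We have

$$\frac{\partial f_i}{\partial p_i}=-\sum_{j\in\mathcal N_i}\frac{\omega_{ij}P_{g_{ij}}}{\|p_j-p_i\|}.$$

Since $\mathrm{tr}(JP_g)=0$, each agent $k\ge3$ contributes $\tau\sum_j\omega_{kj}/\|p_j-p_k\|$ to the divergence of the closed loop. For $i=1,2$, the term containing $f_i$ contributes at least $-\tau\sum_k\omega_{ik}/\|p_k-p_i\|$. The sum of all these contributions is nonnegative.

The contributions of the two terms $\tau^{-1}\phi\,\mathbf e_1$ cancel. The term $-\phi\,\mathbf e_2$ contributes at least $-1/\|p_2-p_1\|$. Hence, for any $a>0$, the divergence is at least $-1/a$ on the invariant set $|\chi|>a$.

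Fix $T>0$, a bounded set of initial configurations with $|\chi|>a$, and a speed bound $M$. Divide time into steps of length $s$. If a solution collides by time $T$, then two agents are within $2Ms$ of each other at the last grid time strictly before the collision. Such configurations have measure $O(s^2)$ in the bounded region that the solutions can reach.

By Liouville's formula, each flow map up to time $T$ has Jacobian determinant at least $e^{-T/a}$ wherever it is defined. It is also injective. The initial configurations in question therefore have measure at most $(T/s+1)e^{T/a}O(s^2)$, which tends to zero with $s$. Taking a countable union, and adding the null set $\chi=0$, shows that $\mathcal C$ has measure zero.

*Step 2: Linearization.* Modulo $T_{\mathcal V}$, a perturbation $\delta$ can be taken to satisfy $\mathbf e_1^{\mathrm T}(\delta_2-\delta_1)=0$. The linearized system preserves this condition. Coordinates on the quotient are then

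$$\xi_k=\delta_k-\delta_1\quad(k\ge3),\qquad \psi=\tau^{-1}\mathbf e_2^{\mathrm T}(\delta_2-\delta_1).$$

Define a symmetric matrix $L$ by

$$\xi^{\mathrm T}L\xi=\sum_{\{i,j\}\in\mathcal E}\frac{\omega_{ij}}{r_{ij}}\big\|P_{g_{ij}^*}(\xi_j-\xi_i)\big\|^2,\qquad \xi_1=\xi_2=0.$$

It is positive definite by rigidity. Put $\Gamma=\mathrm{diag}(\gamma_kJ)$ and $c=L(\mathbf 1\otimes\mathbf e_1)$, so that

$$c_k=\sum_{i\in\mathcal N_k\cap\{1,2\}}\frac{\omega_{ik}}{r_{ik}}P_{g_{ik}^*}\mathbf e_1.$$

The linearization of $(f_k)_{k\ge3}$ is $-L\xi+O(\tau)\psi$, and $\sum_if_i=0$. As $\tau\to0$, the linearized system on the quotient therefore tends to

$$\dot\xi=-\Gamma L\xi-\psi(\mathbf 1\otimes\mathbf e_1),\qquad \dot\psi=-\psi+c^{\mathrm T}\xi. \tag{13}$$

Along (13), the function $(\xi^{\mathrm T}L\xi+\psi^2)/2$ has derivative $-\psi^2$. By LaSalle's principle, (13) is asymptotically stable provided that

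$$c^{\mathrm T}v\ne0\quad\text{for every complex eigenvector }v\text{ of }\Gamma L. \tag{14}$$

Once (14) holds, $\mathcal V$ is stable for small $\tau$, and Lemma 2 gives exponential stabilization.

*Step 3: Choice of parameters.* For $k\ge3$, let $I=\{3,\dots,k-1\}$, and put

$$\hat c_k=c_k-L_{kI}L_{II}^{-1}c_I,\qquad \Sigma_k=L_{kk}-L_{kI}L_{II}^{-1}L_{Ik}.$$

The subtracted terms are zero when $k=3$. The Schur complement $\Sigma_k$ is positive definite.

The quantities $L_{kI}$, $L_{II}$ and $c_I$ do not involve the weights joining $\{1,2\}$ to $\{k,\dots,n\}$. By the hypothesis on agent $k$, the vector $c_k$ depends on one of $\omega_{1k},\omega_{2k}$ with a nonzero coefficient. We can therefore adjust these weights, in the order $k=3,\dots,n$, so that every $\hat c_k\ne0$.

We now choose $\gamma_3,\gamma_4,\dots$ inductively so that (14) holds for the principal blocks indexed by $\{3,\dots,k\}$. Fix the earlier parameters, and suppose that (14) fails along a sequence $\gamma_k\to0$. Then there are unit vectors $(v_I,v_k)$ and bounded eigenvalues $\lambda$ with

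$$\begin{aligned}
\Gamma_{II}(L_{II}v_I+L_{Ik}v_k)&=\lambda v_I,\\
\gamma_kJ(L_{kI}v_I+L_{kk}v_k)&=\lambda v_k,\\
c_I^{\mathrm T}v_I+c_k^{\mathrm T}v_k&=0.
\end{aligned}$$

Pass to a convergent subsequence.

If $\lambda$ has a nonzero limit, then $v_k\to0$. The limit of $v_I$ is then a unit eigenvector that contradicts the induction hypothesis. For $k=3$ this case cannot occur, since $I$ is empty.

If $\lambda\to0$, then in the limit $v_I=-L_{II}^{-1}L_{Ik}v_k$, and hence $v_k\ne0$. Dividing the second equation by $\gamma_k$ shows that the limiting $v_k$ is an eigenvector of $J\Sigma_k$. This real matrix has zero trace and positive determinant, so its eigenvalues are not real. The real and imaginary parts of $v_k$ therefore span $\mathbb R^2$. The third equation gives $\hat c_k^{\mathrm T}v_k=0$, and thus $\hat c_k=0$, a contradiction.

Hence every sufficiently small $\gamma_k>0$ works. The case $k=n$ gives (14). ∎
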